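\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\bbs}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cut}{Cut}

\title[Admissible rotation operators and their rigidity]{Admissible rotation operators for multi-agent systems on closed manifolds and their rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Velocity alignment on a manifold needs an operator that carries velocities between tangent spaces, and parallel transport is singular on the cut locus. On the round sphere, Choi, Kwon and Seo replaced it by a polynomial operator. Their operator agrees with parallel transport to first order at short distances, and it exerts no force on agents that follow one geodesic at one speed. We determine where else this is possible. A closed real-analytic Riemannian manifold carries a globally defined analytic operator with these two properties if and only if it is a symmetric space. The last step of the proof uses the recently announced solution of the Blaschke conjecture. Independently of that result, a closed smooth manifold carries such an operator for nearby pairs of points, with no regularity required, if and only if it is a product of a symmetric space and manifolds whose geodesics are all simple, closed and of equal length. First-order agreement cannot be weakened to a Lipschitz bound. On closed surfaces and even-dimensional spheres, however, the second property alone forces constant curvature, provided that the operator is smooth and globally defined.
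\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Flocking and target tracking models are built from differences of velocities \cite{CS}. On a curved space, the velocities of two agents lie in different tangent spaces, so a model must say how to compare them. The usual choice is parallel transport along the shortest geodesic \cite{HKS}, which breaks down when one agent reaches the cut locus of another. Several ways around this difficulty are in use. One can assume a priori that the cut locus is never reached \cite{HKS}, let the communication weight vanish there \cite{CKS1}, confine the agents by bonding forces \cite{AS}, or sum over all geodesics on a flat quotient \cite{Park}.

In their work on target tracking, Choi, Kwon and Seo \cite{CKS2} changed the operator itself. On the unit sphere $\bbs^2$ they used the regularized rotation operator
\begin{equation}\label{Psphere}
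P_{x\to y}=\la x,y\ra I+yx^T-xy^T,
\end{equation}
which also occurs as a transport map in Bullo and Murray \cite{BM}. It has no singularity, it agrees with parallel transport to first order, and it keeps the motions along a great circle as flocking states. In \cite[Appendix A]{CKS2}, operators with the last property are called admissible, and they are classified on $\bbs^2$. Our goal is to find the manifolds on which the singularity can be removed in this way.

Throughout this paper, $M$ is a closed connected smooth Riemannian manifold of positive dimension, with distance $d$. We set
\[
\Omega=\{(x,y)\in M\times M:\ y\notin\Cut(x)\}.
\]
For $(x,y)\in\Omega$, we write $\Pi_{x\to y}$ for parallel transport along the shortest geodesic. An \emph{operator on $U\subset M\times M$} is a family of linear maps $P_{x\to y}:T_xM\to T_yM$, $(x,y)\in U$. No regularity is assumed unless it is stated. An operator defines the multi-agent system
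\begin{equation}\label{main}
\dot q_i=p_i,\qquad
\nabla_t p_i=\sum_{j=1}^N\frac{\psi(q_j,q_i)}{N}\big(P_{q_j\to q_i}p_j-p_i\big),
\end{equation}
where the weight $\psi$ is positive on $U$ and zero elsewhere. It also defines the alignment term $c_p(P_{q_*\to q_i}p_*-p_i)$ of \cite{CKS2} for a target $(q_*,p_*)$.

\begin{definition}
Let $P$ be an operator on a neighborhood $U$ of the diagonal.
\begin{enumerate}
\item $P$ is \emph{admissible} if, for every geodesic $\gamma:\R\to M$,
\[
P_{\gamma(s)\to\gamma(t)}\dot\gamma(s)=\dot\gamma(t)\quad\text{whenever }(\gamma(s),\gamma(t))\in U.
\]
\item $P$ is \emph{consistent} if $P_{x\to x}=I$ and $\|P_{x\to y}-\Pi_{x\to y}\|=o(d(x,y))$, uniformly as $d(x,y)\to0$.
\end{enumerate}
\end{definition}

Admissibility says exactly that every procession $q_i(t)=\gamma(t+s_i)$ along a geodesic solves \eqref{main}, for every $N$. For tracking, it says that an agent following a free target along its path, at its speed, feels no alignment force. Consistency says that $P$ is a regularization of parallel transport. All the operators listed in \cite[Appendix A]{CKS2} are consistent, as long as their two free coefficients are bounded.

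Recall that $M$ is a \emph{symmetric space} if each point $x$ is fixed by an isometry $s_x$ whose differential at $x$ is $-I$. Our first result shows that these spaces are the exact range of the construction \eqref{Psphere} in the analytic category.

\begin{maintheorem}\label{thm1}
Assume that $M$ and its metric are real-analytic. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a real-analytic, consistent and admissible operator on $M\times M$.
\item[(b)] The parallel transport $\Pi$ is admissible on $\Omega$.
\item[(c)] $M$ is a symmetric space.
\end{enumerate}
In this case, an operator as in \textup{(a)} is given by
\begin{equation}\label{Pcos}
P_{x\to\exp\eta}=\Pi_\eta\circ\cos\sqrt{R_\eta},\qquad \eta\in T_xM,
\end{equation}
where $R_\eta=R(\cdot,\eta)\eta$ and $\Pi_\eta$ is parallel transport along $\exp(t\eta)$, $0\le t\le1$.
\end{maintheorem}

The second result treats smooth metrics and interactions of arbitrarily short range. Following \cite{Besse}, an \emph{SC-manifold} is a closed manifold whose geodesics are all simple closed curves of the same length. Zoll's spheres are non-symmetric examples.

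\begin{maintheorem}\label{thm2}
The following are equivalent.
\begin{enumerate}
\item[(a)] There is a consistent and admissible operator on some neighborhood of the diagonal.
\item[(b)] $\Pi$ is admissible on some neighborhood of the diagonal.
\item[(c)] $M$ is a Riemannian product $S\times Z_1\times\dots\times Z_l$, $l\ge0$, where $S$ is a symmetric space or a point and each $Z_j$ is an SC-manifold.
\end{enumerate}
\end{maintheorem}

\begin{remark}
\begin{enumerate}
\item Theorem \ref{thm1} gives a nonsingular operator on spheres, projective spaces, Grassmannians, flat tori and compact Lie groups with bi-invariant metrics. On an analytic manifold that is not symmetric, every analytic consistent operator on $M\times M$ fails for \emph{almost every} procession of two agents. Indeed, $|P_{\gamma(0)\to\gamma(1)}\dot\gamma(0)-\dot\gamma(1)|^2$ is then a nonzero analytic function of $\dot\gamma(0)\in TM$.
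\item Consistency is sharp. Both theorems are false if $o(d)$ is replaced by $O(d)$. See Appendix \ref{app}.
\item The last step in the proof of Theorem \ref{thm1} uses the metric Blaschke theorem, which at present is a preprint \cite{OAI}. Without it, we prove that (a) or (b) makes $M$ a product of a symmetric space and manifolds with $\inj=\diam$. This input cannot be avoided, since every manifold with $\inj=\diam$ satisfies (b). Theorems \ref{thm2}--\ref{thm4} do not use \cite{OAI}.
\end{enumerate}
\end{remark}

On surfaces, which are the setting of \cite{CKS2}, neither analyticity nor consistency is needed.

\begin{maintheorem}\label{thm3}
Assume that $M$ is a surface, or is diffeomorphic to a sphere of even dimension. There is a smooth admissible operator on $M\times M$ if and only if $M$ is a round sphere, a round projective plane or a flat two-torus.
\end{maintheorem}

For example, \eqref{Psphere} has no smooth admissible counterpart on a non-round ellipsoid, however small the eccentricity. On the positive side, the operator \eqref{Pcos} yields velocity alignment with no assumption about the cut locus.

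\begin{maintheorem}\label{thm4}
Let $M$ be a symmetric space, let $P$ be given by \eqref{Pcos}, and let $\psi$ be a smooth, positive and symmetric function on $M\times M$. For all initial data, \eqref{main} has a unique solution on $[0,\infty)$, and
\[
\lim_{t\to\infty}\max_{i,j}|P_{q_j\to q_i}p_j-p_i|=0 .
\]
\end{maintheorem}

The constructions and Theorem \ref{thm4} are elementary. Isometries have been used before to design tracking laws, for instance on all homogeneous spaces in \cite{WK}. The main content of this paper is that symmetry is necessary. The closest geometric work known to us is that of Biringer and Schmidt \cite{BS}. The products in Theorem \ref{thm2}(c) appear there as examples for a different property of geodesics, with a partial converse in dimension two. The idea of reaching symmetry through the Berger--Simons holonomy theorem comes from rank rigidity \cite{Bal,EO}.

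There are two difficulties in the proofs. First, admissibility concerns one geodesic at a time, whereas holonomy concerns arbitrary curves. We connect them by finding closed geodesics that remain closed when their initial vector is parallel transported along any curve. Since the operator has no regularity, we cannot integrate it. We use instead the derivative of a min-max value with respect to the functional, a device modeled on spectral invariants and quasi-states in symplectic topology \cite{Vit,EP}. Second, SC-manifolds cannot be excluded at short range. To exclude them, we use the transpose of $P$ to move a reference frame that preserves the lengths of geodesics. On $\bbs^2$, this is the frame used in \cite[Section 3]{CKS2}.

The paper is arranged as follows. Section \ref{sec2} lists the quoted results and constructs the operators. Section \ref{sec3} produces the movable closed geodesics, and Section \ref{sec4} deduces Theorem \ref{thm2}. Theorems \ref{thm1} and \ref{thm3} are proved in Section \ref{sec5}, and Theorem \ref{thm4} in Section \ref{sec6}. Section \ref{sec7} states what remains open.

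\section{Preliminary: known results and construction of the operators}\label{sec2}

\subsection{Notation and quoted theorems}
Let $\tau:TM\to M$ be the projection and $\phi_t$ the geodesic flow, so that $\exp=\tau\circ\phi_1$. We identify a tangent vector to $TM$ at $v$ with the initial data $(J(0),J'(0))$ of a Jacobi field along $\exp(tv)$. Then $d\phi_t(J(0),J'(0))=(J(t),J'(t))$, and $d\phi_t$ preserves the nondegenerate form
\[
\omega\big((a,b),(a',b')\big)=\la a,b'\ra-\la b,a'\ra .
\]
We write $\xi^{\rm h}=(\xi,0)$ and $\xi^{\rm v}=(0,\xi)$ for horizontal and vertical vectors. For a vector field $X$ on $M$, the flow of $X^{\rm h}$ is parallel transport along the integral curves of $X$.

We use the following theorems.
\begin{enumerate}
\item[(H1)] (de Rham, Berger, Simons; \cite{KN,Sim}.) A complete simply connected Riemannian manifold is a product $\tilde S\times Z_1\times\dots\times Z_l$. Here $\tilde S$ is a symmetric space or a point, each $Z_j$ is non-symmetric, and the holonomy group of $Z_j$ is transitive on the unit sphere.
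\item[(H2)] (\cite[Theorems II.10.8 and III.9.2]{KN}.) For an analytic metric, the holonomy algebra at $x$ is spanned by the values at $x$ of the curvature endomorphisms and all their covariant derivatives.
\item[(B1)] (Green, Berger, Kazdan, Weinstein, Yang; \cite[Appendices D, E]{Besse}, \cite{Yang}.) A Riemannian manifold that is homeomorphic to a sphere and satisfies $\inj=\diam$ is a round sphere.
\item[(B2)] (\cite{OAI}.) A closed connected Riemannian manifold of positive dimension with $\inj=\diam$ is a compact symmetric space of rank one.
\item[(T)] (Innami \cite{Inn}; see also \cite[Theorem 4]{BS}.) A Riemannian two-torus is flat if, for each nontrivial free homotopy class, it is foliated by closed geodesics in that class.
\end{enumerate}

\subsection{The operator on a symmetric space}
Let $M$ be symmetric. For $v\in T_xM$, let $K_v$ be the Killing field generating the transvections $s_{\exp(tv/2)}\circ s_x$. It is characterized by $K_v(x)=v$ and $\nabla K_v(x)=0$, and $K_{\dot\gamma(t)}$ does not depend on $t$ along a geodesic $\gamma$; see \cite{Hel}. We define
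\begin{equation}\label{PK}
P_{x\to y}v=K_v(y).
\end{equation}
On $\bbs^2$ we have $K_v(y)=(x\times v)\times y$, which is \eqref{Psphere} applied to $v$.

\begin{proposition}\label{prop:sym}
The operator \eqref{PK} is analytic, consistent and admissible on $M\times M$. It satisfies \eqref{Pcos} and $\|P_{x\to y}\|\le1$. Moreover, $\Pi$ is admissible on $\Omega$.
\end{proposition}

\begin{proof}
The map $(x,y)\mapsto s_x(y)$ is analytic, and hence so is $P$. Admissibility follows from $K_{\dot\gamma(s)}=K_{\dot\gamma(t)}$.

Along $\exp(t\eta)$, the field $K_v$ is the Jacobi field with data $(v,0)$. The curvature tensor is parallel, and $R_\eta\ge0$ because these Jacobi fields are bounded. In a parallel frame, $K_v$ is therefore $\cos(t\sqrt{R_\eta})v$. This gives \eqref{Pcos}, the norm bound and consistency.

Let $(x,y)\in\Omega$, and let $\exp(t\eta)$, $0\le t\le 1$, be the shortest geodesic from $x$ to $y$. It has no conjugate points, so the eigenvalues of $\sqrt{R_\eta}$ lie in $[0,\pi)$. Suppose that some geodesic has velocity $v$ at $x$ and $w$ at $y$. Then $K_v=K_w$, so $\nabla K_v(y)=0$. Hence $\sqrt{R_\eta}\sin(\sqrt{R_\eta})v=0$. This forces $R_\eta v=0$, and \eqref{Pcos} gives $w=\Pi_{x\to y}v$.
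\end{proof}

\begin{lemma}\label{lem:product}
In Theorem \ref{thm2}, \textup{(c)} implies \textup{(b)}.
\end{lemma}

\begin{proof}
Geodesics and parallel transport split in a product. By Proposition \ref{prop:sym}, it suffices to treat an SC-manifold, with geodesics of length $L$ and injectivity radius $\iota$. We argue as in \cite[Lemma 3]{BS}. By compactness and simplicity, $d(\gamma(0),\gamma(t))$ has a positive lower bound $\rho$ over all unit speed geodesics and all $t\in[\iota/2,L-\iota/2]$. If $d(\gamma(s),\gamma(t))<\rho$, then $t-s$ is within $\iota/2$ of a multiple of $L$. The shortest geodesic between the two points is then an arc of $\gamma$, along which $\dot\gamma$ is parallel.
\end{proof}

\section{Closed geodesics that can be moved by parallel transport}\label{sec3}

If a consistent and admissible operator exists near the diagonal, then there is a function $\delta$ with $\delta(r)\to0$ as $r\to0$ such that
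\begin{equation}\label{R}
|\phi_1v-\Pi_{\tau v\to\exp v}\,v|\le\delta(r)\,r\,|v|,\qquad r=d(\tau v,\exp v),
\end{equation}
for all $v\in TM$ with $r$ small. In this section and the next, we assume only \eqref{R}. In particular, the linearity of the operator plays no role.

We call $v\in TM$ \emph{periodic} if $\phi_1v=v$. We call it \emph{movable} if its parallel translates along all piecewise smooth curves are periodic. By the case $r=0$ of \eqref{R}, every $v$ with $\exp v=\tau v$ is periodic.

\begin{proposition}\label{prop:movable}
Assume \eqref{R}.
\begin{enumerate}
\item Every nontrivial free homotopy class contains a shortest closed geodesic $\gamma:[0,1]\to M$ such that $\dot\gamma(0)$ is movable.
\item If $M$ is simply connected, then there is a nonzero movable vector.
\end{enumerate}
\end{proposition}

We prepare the proof with three lemmas.

\begin{lemma}\label{lem:hor}
Assume \eqref{R}, and let $v$ be periodic.
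\begin{enumerate}
\item Let $v^k\to v$ and $0<\beta_k\to0$. If $(\phi_1v^k-v^k)/\beta_k\to\Xi\in T_vTM$ in a chart of $TM$, then $\Xi$ is horizontal.
\item $d\phi_1\xi^{\rm h}=\xi^{\rm h}$ for every horizontal vector at $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In a local trivialization, $G(u,u')=u'-\Pi_{\tau u\to\tau u'}u$ is smooth near $(v,v)$ and vanishes for $u=u'$. Its derivative in $u'$ at $(v,v)$ sends $(a,b)$ to $b$. Hence $G(v^k,\phi_1v^k)/\beta_k$ converges to the vertical part of $\Xi$. Since $d(\tau v^k,\exp v^k)=O(\beta_k)$, this limit is zero by \eqref{R}.

(2) Apply (1) along a curve through $v$ with velocity $\Theta$. It shows that $d\phi_1\Theta-\Theta$ is horizontal. Since $\omega$ vanishes on pairs of horizontal vectors,
\[
\omega(d\phi_{-1}\xi^{\rm h},\Theta)=\omega(\xi^{\rm h},d\phi_1\Theta)=\omega(\xi^{\rm h},\Theta)
\]
for all $\Theta$. The claim follows from the nondegeneracy of $\omega$.
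\end{proof}

\subsection{The energy of geodesic polygons}
For $m\ge2$ and $z=(x_0,\dots,x_{m-1})\in M^m$, with indices modulo $m$, let
\[
E(z)=\frac m2\sum_i d(x_i,x_{i+1})^2,\qquad E_*=\frac m2\inj(M)^2 .
\]
Let $\N$ be a connected component of $\{E<E_*\}$. On $\N$ the function $E$ is smooth, and its sublevel sets below $E_*$ are compact. A point of $\N$ determines a closed geodesic polygon, parametrized on $[0,1]$ with vertices at the times $i/m$. Its outgoing velocities and velocity jumps are
\[
v_i=m\exp_{x_i}^{-1}(x_{i+1}),\qquad b_i=\phi_{1/m}v_{i-1}-v_i\in T_{x_i}M .
\]
The gradient of $E$ is $(b_0,\dots,b_{m-1})$. At a critical point the polygon is thus a closed geodesic, and $v_0$ is periodic.

Let $X$ be a smooth vector field on $M$. Solve the Jacobi equation along the polygon with $J(0)=X(x_0)$ and $J'(0)=0$, keeping $J$ and $J'$ continuous at the vertices $x_1,\dots,x_{m-1}$. This defines a smooth vector field
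\[
Y_X(z)=\big(J(0),J(1/m),\dots,J((m-1)/m)\big)
\]
on $\N$. Its first two components show that $dv_0(Y_X)=X^{\rm h}$.

\begin{lemma}\label{lem:small}
Assume \eqref{R}. On each compact subset of $\N$, we have $Y_XE=o(|\nabla E|)$ uniformly as $|\nabla E|\to0$.
\end{lemma}

\begin{proof}
By compactness, it suffices to consider a sequence $z^k\to z$ such that $0<\beta_k=|\nabla E(z^k)|\to0$ and $b_i^k/\beta_k\to\hat b_i$ for each $i$. The point $z$ is critical, so $v=v_0(z)$ is periodic. Let $J$ be the Jacobi field defining $Y_X(z)$. By Lemma \ref{lem:hor}(2), $J(1)=J(0)$. We must therefore prove that
\begin{equation}\label{goal}
\sum_{i=1}^m\la J(i/m),\hat b_i\ra=0 .
\end{equation}

Put $u_i^k=\phi_{1-i/m}v_i^k$ for $0\le i\le m$. All these vectors converge to $v$, and
\[
u_0^k=\phi_1v_0^k,\qquad u_m^k=v_0^k,\qquad u_{i-1}^k=\phi_{1-i/m}(v_i^k+b_i^k).
\]
Summing the differences $u^k_{i-1}-u^k_i$ in a chart, we obtain
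\[
\frac{\phi_1v_0^k-v_0^k}{\beta_k}\longrightarrow\Xi=\sum_{i=1}^m d\phi_{1-i/m}\,\hat b_i^{\rm v}.
\]
By Lemma \ref{lem:hor}, $\Xi$ is horizontal and $d\phi_{-1}X^{\rm h}=X^{\rm h}$ at $v$. Hence
\[
0=\omega(X^{\rm h},\Xi)=\sum_{i=1}^m\omega\big(d\phi_{i/m}X^{\rm h},\hat b_i^{\rm v}\big),
\]
which is \eqref{goal}.
\end{proof}

\subsection{The min-max value}
An estimate of this kind does not by itself make the whole critical set invariant under $Y_X$. We will select an invariant part of it. Fix a nonempty compact set $C\subset\N$. For a continuous function $F$ on $\N$ that is bounded below, let
\[
\kappa(F)=\inf_\Psi\max_{\Psi(C)}F,
\]
where $\Psi$ runs over the group of time-one maps of compactly supported isotopies of $\N$. Clearly, $\kappa(F\circ\Psi)=\kappa(F)$ and $|\kappa(F)-\kappa(F')|\le\sup|F-F'|$. The following deformation lemma is standard.

\begin{lemma}\label{lem:minmax}
Let $F_s$, $0\le s\le1$, be a smooth family of functions that equal $E$ outside a fixed compact set. If $|\partial_sF_s|\le\theta$ at every critical point of $F_s$, for every $s$, then $|\kappa(F_1)-\kappa(F_0)|\le\theta$.
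\end{lemma}

\begin{proof}
Let $\theta'>\theta$. Choose a smooth cutoff $0\le\lambda\le1$ on $[0,1]\times\N$, with compact support in $\{|\partial_sF_s|>\theta\}$ and equal to $1$ on $\{|\partial_sF_s|\ge\theta'\}$. Let $\Psi_s$ be the isotopy generated by $-\lambda\,(\partial_sF_s)\nabla F_s/|\nabla F_s|^2$. Then
\[
\Big|\frac d{ds}(F_s\circ\Psi_s)\Big|=\big|(1-\lambda)\partial_sF_s\big|\circ\Psi_s\le\theta' .
\]
Thus $|\kappa(F_1)-\kappa(F_0)|\le\sup|F_1\circ\Psi_1-F_0|\le\theta'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:movable}]
We take $m$ large and choose $C$ as follows. In both cases, $\N$ is the component containing $C$, and $\kappa_0=\kappa(E)<E_*$.

For (1), $C$ consists of the polygon inscribed in one shortest closed geodesic of the given class. All polygons of $\N$ lie in this class, so $\kappa_0$ is the least energy of the class.

For (2), we have $\pi_{k+1}(M)\ne0$ for some $k\ge1$. Represent a nonzero element by a smooth family of based loops parametrized by $\bbs^k$, and let $C$ be the set of inscribed polygons. By the Lyusternik--Fet argument \cite{Kli}, this family cannot be deformed into arbitrarily short free loops. Hence $\kappa_0>0$.

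It remains to find a critical point at level $\kappa_0$ for which $v_0$ is movable. For $\chi\in C_c^\infty(\N)$, define
\[
\zeta(\chi)=\limsup_{\e\downarrow0}\frac{\kappa(E+\e\chi)-\kappa_0}{\e}.
\]
Call a point \emph{inessential} if it has an open neighborhood $O$ such that
\[
\zeta(\chi+\chi')=\zeta(\chi)\quad\text{for all }\chi\in C_c^\infty(\N),\ \chi'\in C_c^\infty(O).
\]
Let $\Sigma$ be the closed set of the remaining points.

\emph{Step 1: $\Sigma$ consists of critical points.} Let $O$ be an open set whose closure is compact and contains no critical point of $E$. Fix $\chi$ and $\chi'$ as above. For small $\e$, none of the functions $E+\e(\chi+s\chi')$, $0\le s\le 1$, has a critical point in $O$. Lemma \ref{lem:minmax} with $\theta=0$ gives $\zeta(\chi+\chi')=\zeta(\chi)$.

\emph{Step 2: $\Sigma_0=\Sigma\cap\{E=\kappa_0\}$ is nonempty.} For small $\sigma>0$, choose $0\le\chi\le1$ supported in $\{|E-\kappa_0|\le2\sigma\}$ and equal to $1$ on $\{|E-\kappa_0|\le\sigma\}$. Each $\Psi(C)$ contains a point where $E\ge\kappa_0$. At this point $E+\e\chi\ge\kappa_0+\e$, provided that $\e\le\sigma$. Hence $\zeta(\chi)=1$. If the support of $\chi$ missed $\Sigma$, a finite partition of unity would give $\zeta(\chi)=\zeta(0)=0$. So the support meets $\Sigma$. We let $\sigma\to0$ and use compactness.

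\emph{Step 3: $\Sigma_0$ is invariant under $Y_X$.} Let $Y$ be $Y_X$ multiplied by a compactly supported cutoff equal to $1$ on $\{E\le\kappa_0\}$, and let $\Phi_s$ be its flow. Fix $\chi$ and put $F_s=E+\e\,\chi\circ\Phi_s$, with $s$ in a bounded interval. At a critical point of $F_s$, we have $|\nabla E|=O(\e)$, and so Lemma \ref{lem:small} gives
\[
\partial_sF_s=\e\,Y(\chi\circ\Phi_s)=-YE=o(\e),
\]
uniformly in the point and in $s$. By Lemma \ref{lem:minmax}, $\zeta(\chi\circ\Phi_s)=\zeta(\chi)$ for all $\chi$ and $s$. Thus $\Phi_s$ preserves $\Sigma$. By Step 1, $E$ is constant on each orbit in $\Sigma$, so $\Phi_s$ preserves $\Sigma_0$. On this set, $Y=Y_X$.

Since $dv_0(Y_X)=X^{\rm h}$, the compact set $v_0(\Sigma_0)$ of periodic vectors is invariant under the flow of every $X^{\rm h}$. A short geodesic arc is an integral curve of some $X$. Hence this set is invariant under parallel transport along broken geodesics and, by approximation, along all piecewise smooth curves. Its elements are movable.
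\end{proof}

\section{Product decomposition for short-range operators}\label{sec4}

In this section, we prove Theorem \ref{thm2}. The implication (b)$\Rightarrow$(a) is trivial, and (c)$\Rightarrow$(b) is Lemma \ref{lem:product}. The next proposition gives (a)$\Rightarrow$(c).

\begin{proposition}\label{prop:split}
Assume \eqref{R}. Then $M=S\times Z_1\times\dots\times Z_l$, where $S$ is a symmetric space or a point. Each $Z_j$ is a simply connected, non-symmetric SC-manifold whose holonomy group is transitive on the unit sphere.
\end{proposition}

\begin{proof}
Write $M=\tilde M/\Gamma$, and decompose the universal cover as $\tilde M=\tilde S\times Z_1\times\dots\times Z_l$ by (H1).

\emph{Step 1: deck transformations split.} Let $\alpha\in\Gamma$, $\alpha\ne1$. Apply Proposition \ref{prop:movable}(1) to its conjugacy class, and choose a lift $v\in T\tilde M$ of the movable vector with $\exp v=\alpha(\tau v)$. Let $\mathcal V$ be the set of all parallel translates of $v$. They project to periodic vectors. Since $\Gamma$ is discrete, continuity gives
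\begin{equation}\label{deck}
\exp u=\alpha(\tau u)\quad\text{for all }u\in\mathcal V .
\end{equation}
Each segment $\exp(tu)$, $0\le t\le1$, is minimizing, because $|u|=|v|=\min_x d(x,\alpha x)$.

Parallel transport acts independently in the factors, so $\mathcal V=\mathcal V_0\times\dots\times\mathcal V_l$. Here $\mathcal V_j$ is the set of translates of the $j$th component of $v$, and it contains a vector over every point of its factor. By \eqref{deck}, the $j$th coordinate of $\alpha(x)$ depends only on the $j$th coordinate of $x$. Thus $\alpha=(\alpha_0,\dots,\alpha_l)$, and \eqref{deck} holds for each pair $(\alpha_j,\mathcal V_j)$.

\emph{Step 2: $\alpha_j$ is the identity for $j\ge1$.} By transitivity, $\mathcal V_j$ consists of all vectors of some length $\ell$ in $TZ_j$. Suppose that $\ell>0$. Then all geodesics of length $\ell$ from a point $x\in Z_j$ are minimizing and end at $\alpha_j(x)$. So $Z_j$ is homeomorphic to a sphere, and $\inj=\diam=\ell$. By (B1) it is round, although it is not symmetric. Hence $\ell=0$.

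It follows that $M=S\times Z_1\times\dots\times Z_l$ with $S=\tilde S/\Gamma$. In particular, each $Z_j$ is compact.

\emph{Step 3: $S$ is symmetric.} Let $x\in\tilde S$. The differential of $s_x$ respects parallel transport and is $-I$ at $x$. It therefore maps $\mathcal V_0$ onto $-\mathcal V_0$, and \eqref{deck} gives
\[
s_x\alpha_0s_x(\tau u)=\exp(-u),\qquad u\in\mathcal V_0 .
\]
The vector $\phi_{-1}u$ is a parallel translate of $u$. Applying \eqref{deck} to it, we get $\alpha_0(\exp(-u))=\tau u$. Hence $s_x\alpha_0s_x=\alpha_0^{-1}$. Thus every $s_x$ normalizes $\Gamma$ and descends to $S$.

\emph{Step 4: $Z=Z_j$ is an SC-manifold.} As a factor of $M$, it satisfies \eqref{R}. By Proposition \ref{prop:movable}(2) and transitivity, all vectors of some length $\ell>0$ are periodic. Let $L>0$ be the least length of a nonconstant geodesic loop in $Z$. Such a loop is a closed geodesic of least period $L$, so $\ell=kL$ for an integer $k$.

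On the bundle of vectors of length $L$, we then have $\phi_1^k=\mathrm{id}$. The fixed set of a diffeomorphism of finite order is a closed submanifold, and its tangent space is the fixed space of the differential. By Lemma \ref{lem:hor}(2), every $X^{\rm h}$ is tangent to the fixed set of $\phi_1$. This nonempty set is thus invariant under parallel transport, and by transitivity it is the whole bundle. Hence all geodesics close up at length $L$. They are simple by the minimality of $L$.
\end{proof}

\section{Reference frames and rigidity of global operators}\label{sec5}

Let $P$ be admissible. Suppose that a point $x$ moves with velocity $\xi$, and let $y$ move with velocity $P_{y\to x}^T\xi$. For every geodesic $\gamma:[0,1]\to M$ from $x$ to $y$,
\begin{equation}\label{frame}
\la P_{y\to x}^T\xi,\dot\gamma(1)\ra=\la\xi,\dot\gamma(0)\ra .
\end{equation}
Thus the first variation of the length of every such geodesic vanishes. Both proofs in this section rest on this identity.

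\subsection{Analytic operators}

\begin{lemma}\label{lem:blaschke}
Let $Z$ be an analytic SC-manifold of dimension $n\ge2$ whose holonomy group is transitive on the unit sphere. Assume that it has an analytic, consistent and admissible operator on its set $\Omega$. Then $\inj(Z)=\diam(Z)$.
\end{lemma}

\begin{proof}
Fix $x\in Z$ and an analytic chart $O$ around $x$, with coordinate fields $\partial_a$. On $\Omega\cap(O\times Z)$, define the analytic vector fields
\[
W_a(x',y)=\big(\partial_a(x'),\,P_{y\to x'}^T\partial_a(x')\big).
\]
Call a field $W=(W',W'')$ on this domain \emph{length preserving} if $\la W',\dot\gamma(0)\ra=\la W'',\dot\gamma(1)\ra$ for every geodesic whose pair of endpoints lies in the domain. By \eqref{frame}, each $W_a$ has this property.

The property is closed under Lie brackets. Indeed, near a geodesic with nonconjugate endpoints, the energy is a smooth function of the endpoints, and the condition says that $W$ annihilates this function. Such geodesics are dense, so the general case follows by continuity.

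We compute the brackets near the diagonal, in the coordinates $y=\exp\eta$, $\eta\in T_{x'}Z$. The field $\partial_a^{\rm h}$ moves $y$ with velocity $\Pi_{x'\to y}\partial_a+O(|\eta|^2)$. By consistency and Taylor's formula, so does $W_a$. Hence $W_a-\partial_a^{\rm h}$ is a vertical field of order $O(|\eta|^2)$. The class of such fields is preserved by brackets with one another, with the fields $\partial_c^{\rm h}$, and with vertical fields that are linear in $\eta$. For a field of endomorphisms $A$, we have
\[
[\partial_a^{\rm h},\partial_b^{\rm h}]=-\big(R(\partial_a,\partial_b)\eta\big)^{\rm v},\qquad
[\partial_c^{\rm h},(A\eta)^{\rm v}]=\big((\nabla_cA)\eta\big)^{\rm v}.
\]
It follows that $[W_{c_1},[\dots,[W_{c_k},[W_a,W_b]]\dots]]$ has the form $(0,V)$, where
\[
V(x,\exp\eta)=A\eta+O(|\eta|^2),\qquad A=-\nabla_{c_1}\cdots\nabla_{c_k}\big(R(\partial_a,\partial_b)\big)(x),
\]
in normal coordinates at $x$.

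By (H2), these endomorphisms span the holonomy algebra. By transitivity, the vectors $A\eta$ span $\eta^\perp$ for $\eta\neq0$. We can therefore choose $n-1$ of the fields $V(x,\cdot)$ that are linearly independent at some point near $x$. They are analytic on the connected dense set $Z\setminus\Cut(x)$, so they are independent on an open dense set $D\subset Z\setminus\{x\}$. Since $(0,V)$ is length preserving, every geodesic from $x$ to $y\in D$ is orthogonal to these $n-1$ fields at $y$. Hence any two geodesics from $x$ to $y\in D$ are tangent at $y$.

Let $L$ be the common length of the geodesics. Suppose that a unit speed geodesic $\gamma$ from $x$ is not minimizing on $[0,L/2]$. Choose $t<L/2$ such that $r=d(x,\gamma(t))<t$ and $\gamma(t)$ is not conjugate to $x$. Since $\exp_x$ is open near $t\dot\gamma(0)$, we may perturb $\gamma$ and $t$ so that also $\gamma(t)\in D$. A shortest geodesic from $x$ to $\gamma(t)$ is then tangent to $\gamma$. Hence $\gamma(t-r)=x$ or $\gamma(t+r)=x$. Since $0<t\pm r<L$, this contradicts simplicity. Thus $\inj(Z)\ge L/2\ge\diam(Z)$.
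\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Proposition \ref{prop:sym}, (c) implies (a), (b) and \eqref{Pcos}. Conversely, $\Pi$ is analytic on $\Omega$. So either (a) or (b) provides an analytic, consistent and admissible operator $P$ on $\Omega$. Decompose $M$ as in Proposition \ref{prop:split}.

A slice $Z_j\times\{\mathrm{pt}\}$ is totally geodesic, and hence an analytic submanifold. Two of its points are cut points of each other in $Z_j$ exactly when they are in $M$. Restrict $P$ to the slice and project its values orthogonally onto $TZ_j$. The result is again analytic, consistent and admissible. Lemma \ref{lem:blaschke} gives $\inj(Z_j)=\diam(Z_j)$, so $Z_j$ is symmetric by (B2). Therefore $l=0$ and $M=S$.
\end{proof}

\subsection{Surfaces and even-dimensional spheres}
We now drop consistency. The moving frame still transports geodesics, although the transport need not be linear.

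\begin{lemma}\label{lem:lift}
Let $P$ be smooth and admissible on $M\times M$. For each $t>0$, the sphere bundle $S_t=\{v\in TM:|v|=t\}$ has a smooth Ehresmann connection whose transport preserves $d(\tau v,\exp v)$.
\end{lemma}

\begin{proof}
Let $v,\xi\in T_xM$, $y=\exp v$, $w=\phi_1v$ and $V=P_{\cdot\to x}^T\xi$. By \eqref{frame},
\[
\la V(\exp u),\phi_1u\ra=\la\xi,u\ra\quad\text{for all }u\in T_xM .
\]
We differentiate at $u=v$. For every Jacobi field $H$ along $\exp(sv)$ with $H(0)=0$, we get
\[
\la\nabla_{H(1)}V,w\ra+\la V(y),H'(1)\ra=\la\xi,H'(0)\ra .
\]
Let $J$ be the Jacobi field with $J(1)=V(y)$ and $\la J'(1),\cdot\ra=-\la\nabla_\cdot V,w\ra$. The left-hand side above is the value at $1$ of the constant $\la J,H'\ra-\la J',H\ra$. So it equals $\la J(0),H'(0)\ra$, and hence $J(0)=\xi$. By \eqref{frame}, the affine function $s\mapsto\la J(s),\phi_sv\ra$ has the same value at $0$ and $1$. Thus $J'(0)\perp v$.

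The vector $(J(0),J'(0))$ is therefore a lift of $\xi$ tangent to $S_{|v|}$. It is smooth in $v$ and linear in $\xi$, and it defines the connection. Along a lifted curve, $x=\tau v$ and $y=\exp v$ satisfy $\dot y=P_{y\to x}^T\dot x$. Apply \eqref{frame} to a shortest geodesic from $x$ to $y$. It shows that, at every time, the Lipschitz function $d(x,y)^2$ is touched from above by a smooth function with zero derivative. Hence $d(x,y)$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
The listed spaces are symmetric, so Proposition \ref{prop:sym} applies to them. Conversely, let $P$ be smooth and admissible on $M\times M$.

Suppose first that $M$ is diffeomorphic to $\bbs^n$ with $n$ even. Take $t=\diam(M)$ in Lemma \ref{lem:lift}. Transport one vector of $S_t$ from the north pole along all meridians. This gives a nowhere vanishing vector field away from the south pole. It also gives a continuous map from the sphere $\bbs^{n-1}$ of meridians to the fiber of $S_t$ at the south pole. Up to sign, the degree of this map is the index of the vector field, which is $2$ by the Poincar\'e--Hopf theorem. So the map is onto, and any two vectors of $S_t$ are related by transport. Some vector of $S_t$ satisfies $d(\tau v,\exp v)=t$, and hence all do. Thus $\inj=\diam$, and $M$ is round by (B1). For the projective plane, we pull $P$ back to the double cover.

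Now let $M=\tilde M/\Gamma$ be any other closed surface. Admissibility gives $P_{x\to x}=I$, so every geodesic loop is a closed geodesic. For $\alpha\in\Gamma$, the first variation formula then shows that $d(x,\alpha x)^2$ is touched from above, at every $x$, by a smooth function with zero differential. Hence $d(x,\alpha x)$ is constant. All conjugates of $\alpha$ thus move a given point by the same distance, so there are only finitely many of them. The fundamental groups of the Klein bottle and of surfaces of negative Euler characteristic have infinite conjugacy classes. Hence $M$ is a torus.

We finish as in \cite[Section 4]{BS}. Since $d(x,\alpha x)$ is constant, every point lies on a shortest closed geodesic of each nontrivial class. On a torus, the images of the shortest closed geodesics of one class are embedded and pairwise disjoint \cite{Hed}. So they foliate $M$, and $M$ is flat by (T).
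\end{proof}

\section{Asymptotic analysis on symmetric spaces}\label{sec6}

\begin{proof}[Proof of Theorem \ref{thm4}]
The right-hand side of \eqref{main} is smooth, so there is a unique local solution. Let
\[
D_{ij}=|p_i|^2+|p_j|^2-2\la p_i,P_{q_j\to q_i}p_j\ra .
\]
Since $\|P\|\le1$, we have $D_{ij}\ge|P_{q_j\to q_i}p_j-p_i|^2$. By the symmetry of $\psi$,
\[
\frac d{dt}\sum_{i=1}^N|p_i|^2=-\frac1N\sum_{i,j=1}^N\psi(q_j,q_i)D_{ij}\le0 .
\]
The solution thus stays in a compact set and exists for all $t\geq 0$. Since $\psi$ has a positive lower bound, each $D_{ij}$ is integrable in time. It is a smooth function of the state, so its time derivative is bounded. Hence $D_{ij}\to0$.
\end{proof}

\begin{remark}
The reference frame of \cite[Proposition 3.2]{CKS2} exists on every closed symmetric space. For a target $(q_*,p_*)$, the time-dependent Killing field $K_{p_*(t)}$ generates isometries $S^t$ with $S^tq_*(0)=q_*(t)$. If $q_i=S^tx_i$, then
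\[
P_{q_*\to q_i}p_*-p_i=-dS^t\,\dot x_i .
\]
So the alignment term to the target becomes pure damping in the moving frame.
\end{remark}

\section{Conclusion}\label{sec7}

Among closed analytic manifolds, the regularized rotation operator of the sphere has an analytic, consistent and admissible counterpart exactly on the symmetric spaces. For smooth metrics and short-range interactions, the only further possibility is a product with SC-manifolds. On any other closed manifold, a model of the form \eqref{main} must give up either first-order agreement with parallel transport or some of the geodesic flocking motions.

We leave two questions open. The first is whether Theorem \ref{thm1} holds with ``smooth'' in place of ``analytic''. Proposition \ref{prop:split} reduces this to simply connected SC-manifolds, and Theorem \ref{thm3} settles (a)$\Rightarrow$(c) for spheres of even dimension. The second is whether a smooth admissible operator on $M\times M$, without consistency, forces $M$ to be homogeneous in every dimension.

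\appendix
\section{Admissible operators on homogeneous spaces}\label{app}

\begin{proposition}
Assume that the isometry group of $M$ is transitive. Then there is an analytic admissible operator on $M\times M$ with $\|P_{x\to y}-\Pi_{x\to y}\|=O(d(x,y))$.
\end{proposition}

\begin{proof}
Fix an inner product on the space $\mathfrak g$ of Killing fields. Let $\mu_x:T_xM\to\mathfrak g$ be the adjoint of evaluation at $x$. It is injective by transitivity. The inner product of a Killing field with the velocity of a geodesic is constant, so $\mu_{\gamma(t)}\dot\gamma(t)$ does not depend on $t$. Therefore
\[
P_{x\to y}=(\mu_y^T\mu_y)^{-1}\mu_y^T\mu_x
\]
is admissible. It is analytic and equals $I$ on the diagonal, which gives the estimate.
\end{proof}

The round lens space $SU(2)/\mathbb Z_3$ is homogeneous. It is neither symmetric nor a Riemannian product, and it has prime closed geodesics of lengths $2\pi/3$ and $2\pi$. Hence Theorems \ref{thm1} and \ref{thm2} fail with $O(d)$ in place of $o(d)$. The Berger metrics on $\bbs^3$ show in the same way that Theorem \ref{thm3} does not extend to odd-dimensional spheres.

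\end{document}
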